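# Approximation and hardness of covariance parity for fair PCA and affine concept erasure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair PCA and concept erasure seek a linear map that hides a binary attribute while keeping as much of the data as possible. Both have closed-form solutions when only the group means must agree. For Gaussian groups, independence also requires equal covariances, and this problem has been approached through relaxations and heuristics. We show that it is NP-hard to approximate within some constant factor, even for two well-conditioned Gaussian groups. We then give a polynomial-time algorithm that equalizes means and covariances and retains at least half of the optimal variance. It rests on a constrained Courant–Fischer formula with a single scalar multiplier. The same formula characterizes all error bounds attainable by affine erasers, yields an optimal eraser for worst-direction distortion, and approximates the least-squares distortion within a factor logarithmic in the condition number.

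## 1 Introduction

Removing a sensitive attribute from a representation is a basic step in fair learning and in the interpretation of neural networks. Affine maps are attractive for this purpose because they need no attribute label at test time and can be merged into a network's weights. The best affine map that equalizes the group means is known in closed form, both for dimension reduction (Kleindessner et al., 2023) and for erasure (LEACE; Belrose et al., 2023). However, a quadratic classifier can still detect the attribute when the covariances differ. Equal covariances have been a goal of fair PCA since Olfat and Aswani (2019), and of label-free erasure since Quirke and Belrose (2025). To our knowledge, it has remained open whether the best such map can be computed efficiently, or even approximated within a constant factor.

We answer both questions for fair PCA: (1) half of the optimal variance can be retained in polynomial time, and (2) there is no polynomial-time approximation scheme unless P = NP. For erasure, we show that (3) the worst-direction distortion can be minimized in polynomial time, and (4) the least-squares distortion has no approximation scheme unless P = NP, but can be approximated within $O(1+\log\kappa)$, where $\kappa$ is a condition number. In particular, LEACE has no efficiently computable least-squares extension to covariances unless P = NP.

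## 2 Background and related works

### 2.1 Parity criteria for linear representations

Let $X\in\mathbb R^d$ be the features and $Z\in\{0,1\}$ the attribute. Group $z$ has mean $m_z$ and covariance $\Sigma_z$, and $X$ has covariance $\Sigma\succ0$. These moments, which may be empirical, are the input. Put
$$\Delta=\Sigma_1-\Sigma_0,\qquad E=(m_1-m_0)^\perp .$$
For a symmetric matrix $H$, we write $\lambda_1(H)\ge\lambda_2(H)\ge\cdots$ for its eigenvalues and $n_\pm(H)$ for the numbers of positive and negative ones. The restriction of its quadratic form to a subspace $U$, in an orthonormal basis, is $H|_U$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

**Table 1.** Criteria for two groups.

| Criterion | Label needed at test time | Reference | Previous status |
|---|---|---|---|
| Equal means | No | Kleindessner et al. (2023); Belrose et al. (2023) | Closed form |
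| Balanced reconstruction loss | No | Tantipongpipat et al. (2019) | Polynomial time |
| Equal means and covariances | Yes | Quirke and Belrose (2025) | Solved by optimal transport |
| Equal means and covariances | No | Olfat and Aswani (2019) | Relaxations and heuristics |

### 2.2 Algorithms for fair PCA and concept erasure

Olfat and Aswani (2019) use a semidefinite relaxation. Lee et al. (2022) impose a kernel discrepancy constraint and obtain local optimality guarantees. Kleindessner et al. (2023), Lee et al. (2023) and Quirke and Belrose (2025) delete directions in which the second moments differ most. None of these methods has a guarantee relative to the best map with exact parity. For a fixed output dimension, the problem has a fixed number of quadratic constraints and is covered by Bienstock (2016). Here the output dimension is part of the input. Nonlinear erasers (Basu Roy Chowdhury et al., 2025; Akbari et al., 2026) optimize over a different class of maps.

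### 2.3 Duality for parity constraints

Wasserstein projections onto one expectation constraint use a Lagrangian equal to a squared displacement plus a scalar multiple of the violation (Taskesen et al., 2021; Li et al., 2025). The Lagrangian in Section 5 has this form, although our constraint is a matrix equation. For one-dimensional subspaces, our dual formula is a version of Finsler's lemma (1937). In general it is a real, one-sided counterpart of the description of higher-rank numerical ranges by Li and Sze (2008). We prove it directly from the classical block decomposition of a symmetric pencil (see Lancaster and Rodman, 2005).

### 2.4 Hardness under orthogonality constraints

General quadratic objectives are hard to optimize over orthogonal matrices and over subspaces (Briët et al., 2017; Lai et al., 2025). Those results do not cover fair PCA, whose objective is linear in the projector and whose constraint involves one matrix. Our reduction borrows two devices. The first is a spectral gap for conjugation by a group, as in dimension expanders and quantum expanders (Lubotzky and Zelmanov, 2008; Harrow, 2008). The second is a second-order perturbation gadget, as in Hamiltonian complexity (Kempe et al., 2006; Bravyi et al., 2011).

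## 3 Formulation of the objectives

**Definition 3.1 (Covariance parity).** The map $x\mapsto Tx+b$ has *covariance parity* if $T(m_1-m_0)=0$ and $T\Delta T^\top=0$.

Equivalently, every polynomial of degree at most two in the output has the same mean in both groups. For Gaussian groups, this says that the output is independent of $Z$.

**Definition 3.2 (Fair subspace).** A subspace $U\subseteq E$ is *fair* if $u^\top\Delta u'=0$ for all $u,u'\in U$.

A map has covariance parity exactly when its row space is fair. By Witt's theorem, every fair subspace lies in a fair subspace of the largest possible dimension,
$$\iota=\dim E-\max\{n_+(\Delta|_E),\,n_-(\Delta|_E)\}.$$

**Definition 3.3 (Fair PCA).** For $1\le k\le\iota$,
$$\mathrm{OPT}_k=\max\{\operatorname{tr}\Sigma|_U:\ U\text{ fair},\ \dim U\le k\}.$$

**Definition 3.4 (Affine erasure).** An *eraser* is a $d\times d$ matrix $T$ with fair row space. We use the offset that preserves $\mathbb EX$, since any other offset increases the error. The error matrix and the optimal least-squares distortion are
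$$M(T)=(T-I)\Sigma(T-I)^\top,\qquad \mathrm{DIST}=\min_T\operatorname{tr}M(T).$$
The *worst-direction distortion* is $\|M(T)\|$.

**Examples:**

- If $\Delta|_E=0$, every subspace of $E$ is fair, and both problems reduce to their versions for means.
- If $E=\mathbb R^2$ and $\Delta=\operatorname{diag}(1,-1)$, the two diagonals are fair, while no eigenvector of $\Delta$ spans a fair line.

## 4 Fair PCA under covariance parity

We construct an analogue of the spectrum for fair subspaces (Section 4.1), use it to approximate the optimum (Section 4.2), and show that a constant loss is unavoidable (Section 4.3). Appendix A contains the proofs.

### 4.1 Construction of the fair eigenvalues

For symmetric $H$ and $1\le j\le\dim E$, define the *fair eigenvalue*
$$\mu_j(H)=\inf_{\gamma\in\mathbb R}\lambda_j\big((H+\gamma\Delta)|_E\big).$$

**Theorem 4.1 (Dual formula).** *For every subspace $E$ and all symmetric $H$ and $\Delta$,*
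$$\max_{U\text{ fair},\ \dim U=j}\ \ \min_{u\in U,\ \|u\|=1}u^\top Hu=\mu_j(H),$$
*where an empty maximum is $-\infty$.*

Fairness of a $j$-dimensional subspace consists of $j(j+1)/2$ quadratic equations, yet one multiplier suffices. Taking $H=\Sigma$ solves the variant of fair PCA that maximizes the smallest retained variance.

### 4.2 Computation of a near-optimal subspace

For $j=1,\dots,k$, the *greedy algorithm* chooses a unit vector $v_j\in E$ maximizing $v^\top\Sigma v$ subject to
$$v^\top\Delta v=0,\qquad v^\top v_i=v^\top\Delta v_i=0\quad(i<j).$$

**Theorem 4.2 (Half of the optimum).** *The greedy vectors span a fair subspace $U$, and*
$$\frac12\sum_{j=1}^k\mu_j(\Sigma)\ \le\ \operatorname{tr}\Sigma|_U\ \le\ \mathrm{OPT}_k\ \le\ \sum_{j=1}^k\mu_j(\Sigma).$$

In ordinary PCA, the optimum equals the sum of the top eigenvalues. Here the two agree within a factor of two, and Section 7 shows that this factor is sharp.

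### 4.3 Derivation of a hardness gap

**Theorem 4.3 (Hardness of approximation).** *There are constants $\varepsilon_0,\delta_0,\kappa_0>0$ for which the following problem is NP-hard. The input is a rational number $t$ and two equally likely centered groups with rational covariances $\frac12I\preceq\Sigma_z\preceq2I$. The matrix $\Delta$ has condition number at most $\kappa_0$, and $k=\iota=d/3$. The task is to distinguish:*

- *Yes: $\mathrm{OPT}_k\ge t+\varepsilon_0d$.*
- *No: $\operatorname{tr}(V^\top\Sigma V)\le t$ for every $V$ with at most $k$ orthonormal columns and $\|V^\top\Delta V\|\le\delta_0$.*

On these instances $\mathrm{OPT}_k\le d$. Retaining a $1-\varepsilon_0/2$ fraction of the optimum is therefore NP-hard, even if parity may be violated by a small constant.

## 5 Affine concept erasure under covariance parity

Replacing a readout $a^\top X$ by $u^\top X$, with a matching offset, costs $(u-a)^\top\Sigma(u-a)$ in mean square. Adding a multiple of the variance gap gives
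$$q_\gamma(u,a)=(u-a)^\top\Sigma(u-a)+\gamma\,u^\top\Delta u,\qquad (u,a)\in E\oplus\mathbb R^d .$$
Choose a $\Sigma$-orthonormal basis $(u_i)$ of $E$ that diagonalizes $\Delta$. Put $\theta_i=u_i^\top\Delta u_i$ and $\ell_i=\Sigma u_i$. Call $\gamma$ *regular* if every $1+\gamma\theta_i$ is nonzero. For regular $\gamma$, define
$$F_0=\Sigma-\sum_i\ell_i\ell_i^\top\succeq0,\qquad F_\gamma=F_0+\sum_i\frac{\gamma\theta_i}{1+\gamma\theta_i}\,\ell_i\ell_i^\top,\qquad \rho_\gamma=\#\{i:1+\gamma\theta_i<0\}.$$

**Theorem 5.1 (Attainable errors).** *Let $W$ be symmetric. An eraser with $M(T)\preceq W$ exists if and only if $n_-(W-F_\gamma)\le\rho_\gamma$ for every regular $\gamma$.*

If $\Delta|_E=0$, the condition becomes $W\succeq F_0$. This recovers the fact that LEACE is optimal for all quadratic costs at once. In general, taking $W=\tau I$ gives the following formula, with the convention $\lambda_{d+1}=-\infty$.

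**Corollary 5.2 (Worst-direction distortion).**
$$\min_T\|M(T)\|=\sup_{\gamma\text{ regular}}\lambda_{\rho_\gamma+1}(F_\gamma).$$

Now suppose $\Delta|_E\neq0$. Let $\kappa$ be the larger of the condition number of $\Sigma$ and $\max_i|\theta_i|/\min_{\theta_i\ne0}|\theta_i|$.

**Theorem 5.3 (Least-squares distortion).** *An eraser with $\operatorname{tr}M(T)\le O(1+\log\kappa)\,\mathrm{DIST}$ can be computed in polynomial time. For some constant $\varepsilon_1>0$, approximating $\mathrm{DIST}$ within a factor $1+\varepsilon_1$ is NP-hard, even when $\kappa$ is bounded by a constant.*

## 6 Implementation

A fair subspace need not have a rational basis. We therefore use "polynomial time" to mean polynomial in the length of the rational input and in $\log(1/\delta)$, with constraints and objective guarantees met up to an additive $\delta$.

To realize Theorem 4.1, bisect on a threshold $t$. Perturb $H-tI$ slightly to a generic rational matrix, as described before Lemma A.1, and apply the construction in that lemma. It either produces the required subspace for the perturbed matrix or shows that none exists.

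The eigenvalues used in that construction are simple roots of a rational polynomial of polynomial bit length, so they are separated by $2^{-\mathrm{poly}}$. Each output vector involves at most two of these roots and at most two square roots. All signs can thus be decided, and all entries approximated, in polynomial time (Basu et al., 2006). The separation also bounds the spectral projectors by $2^{\mathrm{poly}}$, so orthonormalization loses only polynomially many bits.

Each greedy step is the case $j=1$ on a smaller subspace. We round every $v_i$ to the same precision and define later constraints from the rounded vectors. The variance bound at step $j$ uses only the number of these constraints, so rounding errors do not propagate through it. If rounding makes a step infeasible, we stop. The proof of Theorem 4.2 shows that this cannot happen in the first $\lceil k/2\rceil$ steps, which are the only ones the guarantee uses.

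Given an attainable $W$, the proof of Theorem 5.1 obtains an eraser from one application of Theorem 4.1. Bisection on $W=\tau I$ realizes Corollary 5.2. For Theorem 5.3, we compute $W$ from approximate eigendecompositions and add a small multiple of $I$ to absorb their errors.

## 7 A case study on a harmonic spectrum

Let $d=2n$ and $D=\operatorname{diag}(1,\dots,n)$. Take equally likely centered groups with
$$\Sigma=D^{-1}\oplus D^{-1},\qquad\Delta=D^{-1}\oplus(-D^{-1}).$$
The fair subspaces of dimension $n$ are $U_Q=\{(D^{1/2}x,D^{1/2}Qx):x\in\mathbb R^n\}$ with $Q$ orthogonal. By convexity of the trace of the inverse,
$$\operatorname{tr}\Sigma|_{U_Q}=\operatorname{tr}\Big(\frac{D+Q^\top DQ}{2}\Big)^{-1}\le\operatorname{tr}D^{-1},$$
with equality at $Q=I$. Hence $\mathrm{OPT}_n=\sum_{j\le n}1/j$, which is half of the total variance. By comparison, deleting eigenvectors of $\Delta$ leaves a fair subspace only when all of them have been deleted.

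Next, let $Q$ reverse the first $j$ coordinates, and restrict $x$ to those coordinates. Every unit vector of the resulting fair subspace has variance $2/(j+1)$, so $\mu_j(\Sigma)\ge2/(j+1)$. Together with Theorem 4.2, this gives $\mathrm{OPT}_n/\sum_{j\le n}\mu_j(\Sigma)\to1/2$.

## 8 Conclusion

Requiring equal covariances changes the complexity of fair linear representations, already for two Gaussian groups. The smallest retained variance and the worst-direction distortion can be optimized exactly through one scalar multiplier. Explained variance admits a factor-two approximation and, unless P = NP, no approximation scheme.

Two quantitative questions remain. First, our hardness constant is small, and we do not determine the best approximation ratio for explained variance. Second, our ratio for least-squares distortion is constant only for bounded $\kappa$. We do not know whether its logarithmic dependence on $\kappa$ is necessary.

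# Appendices

## A Proofs

### A.1 The dual formula and the greedy algorithm

Restrict all forms to $E$. Choose coordinates in which $\Delta=\Delta_1\oplus0$, with $\Delta_1$ diagonal and invertible, and partition $H$ accordingly. Call $H$ *generic* if $H_{22}$ is invertible and $\Delta_1^{-1}H_s$ has distinct complex eigenvalues, where $H_s=H_{11}-H_{12}H_{22}^{-1}H_{21}$.

Generic matrices are dense and easy to find. First add $sI$ to $H_{22}$. At most $d$ values of $s$ leave it singular. Then add $s'\Delta_1\operatorname{diag}(1,2,\dots)$ to $H_{11}$. The discriminant of the characteristic polynomial of $\Delta_1^{-1}H_s$ has degree at most $d^2$ in $s'$ and is nonzero for large $s'$. Thus at most $d^2$ values of $s'$ fail.

**Lemma A.1 (Pairing).** *If $H$ is generic, the largest dimension of a fair subspace on which $H$ is positive definite equals $j^*=\min_\gamma n_+(H+\gamma\Delta)$.*

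*Proof.* On a fair subspace, $H$ agrees with $H+\gamma\Delta$. The dimension is therefore at most $j^*$.

For the converse, the substitution $x_2\mapsto x_2-H_{22}^{-1}H_{21}x_1$ preserves $\Delta$ and turns $H$ into $H_s\oplus H_{22}$. If $x,x'$ are complex eigenvectors of $\Delta_1^{-1}H_s$ with eigenvalues $\lambda\ne\lambda'$, then
$$\lambda\,x'^\top\Delta_1x=x'^\top H_sx=\lambda'\,x'^\top\Delta_1x,$$
so all three terms vanish. Consequently $E$ splits into real blocks that are mutually orthogonal for both forms:

1. lines in $\ker\Delta$, obtained by diagonalizing $H_{22}$;
2. planes belonging to pairs of nonreal conjugate eigenvalues;
3. lines spanned by vectors $e_i$ with $e_i^\top\Delta e_i=1$ and $e_i^\top He_i=a_i$, where $a_1\ge a_2\ge\cdots$;
4. lines spanned by vectors $f_i$ with $f_i^\top\Delta f_i=-1$ and $f_i^\top Hf_i=b_i$, where $b_1\ge b_2\ge\cdots$.

On each plane, $\Delta$ is invertible. It is also indefinite, since otherwise the eigenvalues would be real. Choose a basis with $\Delta=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $H=\begin{pmatrix}x&y\\y&z\end{pmatrix}$. The determinant $xz-(y+\gamma)^2$ has no real root, so $xz<0$. Thus $H+\gamma\Delta$ has exactly one positive eigenvalue on the plane for every $\gamma$. Moreover, one basis vector has zero $\Delta$-value and positive $H$-value.

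Select this vector from each plane, and a vector from each line of type 1 on which $H$ is positive. If $s$ vectors have been selected, then
$$n_+(H+\gamma\Delta)=s+\#\{i:a_i+\gamma>0\}+\#\{i:b_i-\gamma>0\}.$$
Put $t=j^*-s\ge0$. Letting $\gamma\to\pm\infty$ shows that there are at least $t$ lines of each of types 3 and 4.

For $1\le i\le t$ we have $a_i+b_{t+1-i}>0$. Otherwise $\gamma=b_{t+1-i}$ would give $n_+(H+\gamma\Delta)\le s+(i-1)+(t-i)<j^*$. Select also the $t$ vectors $e_i+f_{t+1-i}$.

The $j^*$ selected vectors are mutually orthogonal for both forms. Each has zero $\Delta$-value and positive $H$-value. Their span is the required subspace. ∎

*Proof of Theorem 4.1.* If $U$ is fair and has dimension $j$, the Courant–Fischer theorem gives $\lambda_j(H|_U)\le\lambda_j((H+\gamma\Delta)|_E)$ for every $\gamma$. This proves "$\le$" and settles the case $\mu_j(H)=-\infty$.

Otherwise, let $\eta>0$ and choose a generic $H'$ within $\eta$ of $H-(\mu_j(H)-2\eta)I$. Then $\lambda_j(H'+\gamma\Delta)\ge\eta$ for all $\gamma$. Lemma A.1 gives a fair $j$-dimensional subspace on which $H'\succ0$, and hence $H\succeq(\mu_j(H)-3\eta)I$. The fair $j$-dimensional subspaces form a compact set, so we may let $\eta\to0$. ∎

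*Proof of Theorem 4.2.* Write $\mu_j=\mu_j(\Sigma)$. By Theorem 4.1, $\mu_1\ge\dots\ge\mu_k\ge0$. For any fair $U'$, the top $j$ eigenvectors of $\Sigma|_{U'}$ span a fair subspace. Hence $\lambda_j(\Sigma|_{U'})\le\mu_j$, and summing gives the last inequality.

The greedy vectors are orthonormal and span a fair subspace by construction. Every step is feasible, because a fair subspace of dimension below $\iota$ can be extended.

If $2j-1\le k$, Theorem 4.1 provides a fair subspace of dimension $2j-1$ on which $\Sigma\succeq\mu_{2j-1}I$. It contains a unit vector satisfying the $2j-2$ linear constraints of step $j$. Therefore $v_j^\top\Sigma v_j\ge\mu_{2j-1}$. The odd-indexed terms of a nonincreasing nonnegative sequence carry at least half of its sum. ∎

### A.2 Hardness

Two lemmas precede the proof of Theorem 4.3. We write $[R,Q]=RQ-QR$, and $\mathrm{MC}(\mathcal G)$ for the size of a maximum cut of a graph $\mathcal G$. The constants $c_0$ and $c_T$ are those of Appendix B.

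**Lemma A.2 (Cuts as commutators).** *There are fixed integers $w_1,\dots,w_{15}$ with the following property. From a cubic graph $\mathcal G$ on $n$ vertices, one can construct in polynomial time an integer $\nu$ and symmetric signed permutation matrices $R_1,\dots,R_{15}$ of order $m=n\nu$ such that $f(Q)=\sum_aw_a\|[R_a,Q]\|_F^2$ satisfies*
$$8\nu\,\mathrm{MC}(\mathcal G)\ \le\ \max_{Q\text{ orthogonal}}f(Q)\ \le\ 8\nu\,\mathrm{MC}(\mathcal G)+c_0m .$$

*Proof.* Let $p$ be the least prime exceeding $n$ and a constant chosen below. Let $\Omega$ be the projective plane over $\mathbb F_p$, which has $\nu=p^2+p+1$ points. The matrices act on $\mathbb R^n\otimes\mathbb R^\Omega$.

- For $a\le9$, let $R_a=I\otimes P_a$, where $P_a$ is the permutation of $\Omega$ induced by the involution $g_a$ of Fact B.2.
- Let $R_{10}$ be diagonal with entries $z_v(x)\in\{\pm1\}$, for $v\le n$ and $x\in\Omega$. The $z_v$ are distinct rows of the Walsh–Hadamard matrix of order $2^l\in(\nu/2,\nu]$, padded with ones. Any two differ in at least $\nu/4$ places.
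- Partition the edges greedily into five matchings. Let $R_{10+i}=\pi_i\otimes I$, where $\pi_i$ swaps the endpoints of each edge in matching $i$.

Define
$$\mathrm{pen}(Q)=\sum_{a\le10}\|[R_a,Q]\|_F^2,\qquad\mathrm{cut}(Q)=\sum_{a>10}\|[R_a,Q]\|_F^2,\qquad f=\mathrm{cut}-\omega\,\mathrm{pen},$$
where $\omega$ is a large integer. For $s\in[-1,1]^n$, the matrix $Q_s=\operatorname{diag}(s)\otimes I$ has zero penalty, and
$$\mathrm{cut}(Q_s)=2\nu\sum_{\text{edges }uv}(s_u-s_v)^2\le8\nu\,\mathrm{MC}(\mathcal G)$$
by convexity in $s$. The sign vector of a maximum cut gives equality and an orthogonal $Q_s$. This proves the lower bound.

Now let $Q$ be any orthogonal matrix. Let $\bar Q$ be the average of its conjugates under the finite group generated by $R_1,\dots,R_9$. This is the orthogonal projection of $Q$ onto the matrices fixed by conjugation, and $\|\bar Q\|\le1$. By Fact B.2,
$$\|Q-\bar Q\|_F^2\le c_T\,\mathrm{pen}(Q).$$
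Elementary matrices generate $SL_3(\mathbb F_p)$, which acts 2-transitively on $\Omega$. Hence
$$\bar Q=N\otimes(I-J)+N'\otimes J,$$
where $J$ projects onto the constant vectors and $\|N\|,\|N'\|\le1$. It follows that
$$\|Q-N\otimes I\|_F\le\sqrt{c_T\,\mathrm{pen}(Q)}+2\sqrt n .$$

Put $s_v=N_{vv}\in[-1,1]$. The entry of $[R_{10},N\otimes I]$ at $((u,x),(v,x))$ is $(z_u(x)-z_v(x))N_{uv}$. The distance between the codewords therefore gives
$$\|N\otimes I-Q_s\|_F\le\|[R_{10},N\otimes I]\|_F\le\sqrt{\mathrm{pen}(Q)}+2\|Q-N\otimes I\|_F .$$
Thus $\|Q-Q_s\|_F\le c_1\sqrt{\mathrm{pen}(Q)}+6\sqrt n$, with $c_1=1+3\sqrt{c_T}$.

Each commutator of an $R_a$ with $Q$ or $Q_s$ has Frobenius norm at most $2\sqrt m$. Hence $\mathrm{cut}(Q)\le\mathrm{cut}(Q_s)+40\sqrt m\,\|Q-Q_s\|_F$, and
$$f(Q)-8\nu\,\mathrm{MC}(\mathcal G)\le\frac{240m}{\sqrt\nu}+40c_1\sqrt{m\,\mathrm{pen}(Q)}-\omega\,\mathrm{pen}(Q)\le\Big(\frac{240}{\sqrt\nu}+\frac{400c_1^2}{\omega}\Big)m .$$
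Choose $\omega$ and the lower bound on $p$ so that the last factor in parentheses is at most $c_0$. ∎

Put $k=15m$, and let $S_k$ denote the sum of the $k$ largest eigenvalues. Implied constants below do not depend on the graph, on $Q$, or on $\varepsilon$.

**Lemma A.3 (Commutators as eigenvalue sums).** *There are explicit matrices $A=A^\top\in\mathbb Q^{2k\times2k}$, $D\in\mathbb Q^{2k\times m}$, $B\in\mathbb R^{2k\times m}$ and explicit rational numbers $\alpha,\alpha'$, with $\|D\|^2\le1/60$ and $\|A\|,\|B\|=O(1)$, such that*
$$S_k\big(A+\varepsilon(DQB^\top+BQ^\top D^\top)\big)=\alpha+\varepsilon^2\big(f(Q)+\alpha'\big)+O(\varepsilon^3m)$$
*for every orthogonal $Q$ and every $\varepsilon>0$ below an absolute constant.*

*Proof.* Let $\Lambda=\operatorname{diag}(I_m,2I_m,\dots,15I_m)$, $A=\Lambda\oplus(-\Lambda)$ and $\alpha=\operatorname{tr}\Lambda$. The Cauchy matrix $\Gamma=(1/(a+b))_{a,b\le15}$ is invertible. Put
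$$D_a=\frac{I+R_a}{60},\qquad B_b=\Big(cI-3600\sum_a(\Gamma^{-1})_{ba}w_aR_a\Big)^{1/2},$$
where the fixed integer $c$ is large enough for the square roots to exist. Let $D$ stack $D_1,\dots,D_{15}$ above $k$ zero rows. Let $B$ stack $B_1,\dots,B_{15}$ below $k$ zero rows. Since $D_a^2=(I+R_a)/1800$, we have $\|D\|^2\le1/60$. Also
$$H:=DQB^\top+BQ^\top D^\top=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},\qquad Y_{ab}=D_aQB_b .$$
With $c'_a=c\sum_b\Gamma_{ab}$,
$$\sum_{a,b}\frac{\|Y_{ab}\|_F^2}{a+b}=\sum_a\operatorname{tr}\Big(\frac{I+R_a}{1800}\,Q\,(c'_aI-3600w_aR_a)\,Q^\top\Big)=f(Q)+\alpha' .\tag{1}$$
The last equality holds for a rational $\alpha'$ independent of $Q$, because $\|[R_a,Q]\|_F^2=2m-2\operatorname{tr}(R_aQR_aQ^\top)$.

Let $\Theta$ have blocks $Y_{ab}/(a+b)$, and put $K=\begin{pmatrix}0&-\Theta\\\Theta^\top&0\end{pmatrix}$. Then $K$ is skew-symmetric, $\|K\|=O(1)$ and $[A,K]=-H$. Taylor expansion in operator norm gives
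$$e^{-\varepsilon K}(A+\varepsilon H)e^{\varepsilon K}=A+\tfrac{\varepsilon^2}{2}[H,K]+O(\varepsilon^3).$$
The matrix $[H,K]$ is block diagonal, with upper block $Y\Theta^\top+\Theta Y^\top$. For small $\varepsilon$, the upper block of $A+\frac{\varepsilon^2}2[H,K]$ is positive definite and the lower block is negative definite. Its top $k$ eigenvalues therefore sum to $\alpha+\varepsilon^2\operatorname{tr}(Y\Theta^\top)$. Weyl's inequality and (1) finish the proof. ∎

*Proof of Theorem 4.3.* Start from an instance $(\mathcal G,h)$ of Fact B.1 and apply the two lemmas. Write $f^*$ for the maximum of $f$ over orthogonal matrices.

**Step 1: encoding by fair subspaces.** For small rational $\varepsilon>0$, put
$$G=DD^\top+\varepsilon^4I,\qquad L=(I-G)^{1/2},$$
so that $\varepsilon^4I\preceq G\preceq\frac12I$. Pad $B$ with zero columns to obtain $\bar B\in\mathbb R^{2k\times k}$. In dimension $d=3k$, define
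$$\Delta_0=G(I-G)^{-1}\oplus(-I_k),\qquad C=\begin{pmatrix}L^{-1}AL^{-1}&\varepsilon L^{-1}\bar B\\ \varepsilon\bar B^\top L^{-1}&0\end{pmatrix}.$$
The matrix $\Delta_0$ is rational and has signature $(2k,k)$. Its eigenvalues have absolute values in $[\varepsilon^4,1]$. With $E=\mathbb R^d$, the largest fair dimension is $k$.

Write a $d\times k$ matrix as $V=\begin{pmatrix}LV_1\\V_2\end{pmatrix}$. The conditions $V^\top V=I$ and $V^\top\Delta_0V=0$ are equivalent to
$$V_1^\top V_1=I,\qquad V_2^\top V_2=V_1^\top GV_1 .$$
Thus $\Pi=V_1V_1^\top$ ranges over all rank-$k$ orthogonal projectors, and $V_2$ is any orthogonal matrix times $(V_1^\top GV_1)^{1/2}$. We have
$$\operatorname{tr}(V^\top CV)=\operatorname{tr}(\Pi A)+2\varepsilon\operatorname{tr}(V_1^\top\bar BV_2).$$
The maximum of the last trace over $V_2$ is $\|(V_1^\top GV_1)^{1/2}V_1^\top\bar B\|_*$. The matrix inside this norm has Gram matrix $\bar B^\top\Pi G\Pi\bar B$. So does the matrix that stacks $D^\top\Pi\bar B$ above $\varepsilon^2\Pi\bar B$. The maximum is therefore
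$$\|D^\top\Pi B\|_*+O(\varepsilon^2m)=\max_{Q\text{ orthogonal}}\operatorname{tr}(\Pi DQB^\top)+O(\varepsilon^2m).$$
Now maximize over $\Pi$ for fixed $Q$. Ky Fan's maximum principle and Lemma A.3 give
$$\max_{U\text{ fair},\ \dim U=k}\operatorname{tr}C|_U=\alpha+\varepsilon^2(f^*+\alpha')+O(\varepsilon^3m).\tag{2}$$
Fix the constant $\varepsilon$ so that the error in (2) is at most $c_0\varepsilon^2m$.

**Step 2: the two groups.** Since $\|C\|=O(1)$, we can fix a rational constant $\zeta>0$ such that both $\zeta\|C\|$ and $\zeta c_0\varepsilon^2$ are at most $1/8$. Put $\beta=\zeta c_0\varepsilon^2m$. By approximating the square roots above to a fixed precision in operator norm, compute in polynomial time a rational $S\succ0$ with
$$\|S^2-I-\zeta C\|\le\beta/k .$$
Set $\Sigma=S^2$, $\Delta=\Delta_0/4$ and $\Sigma_z=\Sigma+(z-\frac12)\Delta$. These matrices satisfy the stated spectral bounds, with $\kappa_0=\varepsilon^{-4}$.

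Because $\Sigma\succ0$, the value $\mathrm{OPT}_k$ is attained in dimension $k$. By (2), it lies within $2\beta$ of $k+\zeta\alpha+\zeta\varepsilon^2(f^*+\alpha')$. Put $t_0=k+\zeta\alpha+\zeta\varepsilon^2(8\nu h+\alpha')$. Lemma A.2 gives
$$\mathrm{MC}(\mathcal G)\ge h+c_0n\ \Rightarrow\ \mathrm{OPT}_k\ge t_0+6\beta,\qquad \mathrm{MC}(\mathcal G)\le h\ \Rightarrow\ \mathrm{OPT}_k\le t_0+3\beta .$$

**Step 3: tolerance.** Let $V$ have at most $k$ orthonormal columns, with $\|V^\top\Delta_0V\|\le\delta\le\varepsilon^4/2$. Split $|\Delta_0|^{1/2}V$ into its first $2k$ rows $Y_+$ and its last $k$ rows $Y_-$. The Gram matrices $G_\pm=Y_\pm^\top Y_\pm$ satisfy $G_++G_-\succeq\varepsilon^4I$ and $\|G_+-G_-\|\le\delta$. Both are therefore invertible.

The block $Y_-$ is also the lower block of $V$. Replace it by $Y_-G_-^{-1/2}G_+^{1/2}$. This changes $V$ by $\|G_+^{1/2}-G_-^{1/2}\|\le\sqrt\delta$ in operator norm, and makes its range exactly fair. Hence
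$$\operatorname{tr}(V^\top\Sigma V)\le\mathrm{OPT}_k+O(\sqrt\delta\,d).$$
The ratio $\beta/d$ is a positive constant. Choose $\delta_0=\delta/4$ with $\delta$ small enough that the last error is at most $\beta$. The theorem follows with $t=t_0+4\beta$ and $\varepsilon_0=2\beta/d$. ∎

### A.3 Erasure

Say that $W$ *covers* $\gamma$ if $q_\gamma(u,a)\le a^\top Wa$ on some $d$-dimensional subspace of $E\oplus\mathbb R^d$.

*Proof of Theorem 5.1.* On $E\oplus\mathbb R^d$, consider the objective form
$$H_W(u,a)=a^\top Wa-(u-a)^\top\Sigma(u-a)$$
and the constraint form $u^\top\Delta u$. We have $H_W(u,0)<0$ for $u\neq0$. Any $d$-dimensional subspace on which $H_W\ge0$ is therefore a graph $\{(T^\top a,a)\}$.

Such a graph is fair exactly when $T$ is an eraser, and $H_W\ge0$ on it exactly when $M(T)\preceq W$. By Theorem 4.1, the required eraser exists if and only if $\lambda_d(a^\top Wa-q_\gamma)\ge0$ for every $\gamma$, that is, if and only if $W$ covers every $\gamma$. By continuity, it suffices to check regular $\gamma$.

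For regular $\gamma$, write $u=\sum_iy_iu_i$ and complete the square:
$$q_\gamma(u,a)=\sum_i(1+\gamma\theta_i)\Big(y_i-\frac{\ell_i^\top a}{1+\gamma\theta_i}\Big)^2+a^\top F_\gamma a .$$
By Sylvester's law of inertia, the form $a^\top Wa-q_\gamma$ has $\rho_\gamma+d-n_-(W-F_\gamma)$ nonnegative eigenvalues. So $W$ covers $\gamma$ exactly when $n_-(W-F_\gamma)\le\rho_\gamma$. ∎

*Proof of Theorem 5.3.* We have $\operatorname{tr}M(T)=\|T\Sigma^{1/2}-\Sigma^{1/2}\|_F^2$. If the rows of $T\Sigma^{1/2}$ must lie in a subspace $U$, this is minimized by projecting the rows of $\Sigma^{1/2}$ onto $U$. Therefore
$$\mathrm{DIST}=\min\{\operatorname{tr}\Sigma-\operatorname{tr}\Sigma|_U:\ \Sigma^{-1/2}U\text{ is fair}\}.\tag{3}$$

**Hardness.** In the proof of Theorem 4.3, use the covariances $\Sigma_z=S\big(I+(z-\frac12)\Delta_0/4\big)S$ instead. Then $\Sigma=S^2$, and $\kappa$ is bounded by a constant. The subspaces $U$ in (3) are exactly those on which $\Delta_0$ vanishes. Hence $\mathrm{DIST}=\operatorname{tr}\Sigma-\mathrm{OPT}_k$, with $\mathrm{OPT}_k$ as in that proof. Since $\mathrm{DIST}\le2d$, the additive gap $\varepsilon_0d$ is a constant multiplicative gap.

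**Algorithm.** We construct a matrix $W$ of small trace that covers every $\gamma$. Rescale $\Delta$ so that the nonzero $|\theta_i|$ lie in $[1/\kappa,1]$. Let $M^*$ be an optimal error matrix.

For regular $\gamma$, form $W_\gamma\succeq0$ from $F_\gamma$ by setting to zero its $\rho_\gamma$ largest eigenvalues and all its negative eigenvalues. Then $W_\gamma$ covers $\gamma$. Theorem 5.1 gives $n_-(M^*-F_\gamma)\le\rho_\gamma$, so Weyl's inequality gives $\lambda_{i+\rho_\gamma}(F_\gamma)\le\lambda_i(M^*)$. Consequently
$$\operatorname{tr}W_\gamma\le\mathrm{DIST}.\tag{4}$$

Put $N=\lceil\log_2(8\kappa^2)\rceil$. Choose $g\in[1/(4\kappa),1/(2\kappa)]$ so that the grid points $\pm g2^i$, $0\le i\le N$, are regular. Define
$$W^\circ=F_0+g\sum_{\theta_i\ne0}\ell_i\ell_i^\top,\qquad W=W^\circ+3\sum_{\gamma'\text{ in the grid}}W_{\gamma'} .$$
Adding a positive semidefinite matrix preserves covering, so it suffices to cover each $\gamma$ by one summand.

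- If $|\gamma|\le g$, then $F_\gamma\preceq W^\circ$. Thus $W^\circ$ covers $\gamma$.
- If $\gamma=r\gamma'$ with $\gamma'$ in the grid and $1\le r\le2$, then $q_\gamma\le rq_{\gamma'}$. Thus $3W_{\gamma'}$ covers $\gamma$.
- If $|\gamma|\ge g2^N\ge2\kappa$, let $\gamma'$ be the extreme grid point of the same sign. Then $\rho_\gamma=\rho_{\gamma'}$. For $\theta_i\neq0$, the coefficient $\gamma\theta_i/(1+\gamma\theta_i)$ lies in $[2/3,2]$, and so does its value at $\gamma'$. Hence $F_\gamma\preceq3F_{\gamma'}$, and $3W_{\gamma'}$ covers $\gamma$.

Theorem 5.1 now yields an eraser with $M(T)\preceq W$.

It remains to bound the trace. Let $s$ be the number of nonzero $\theta_i$. Every fair subspace has codimension at least $s/2$, so (3) gives $\mathrm{DIST}\ge s\lambda_d(\Sigma)/2$. Since $\|\ell_i\|^2\le\lambda_1(\Sigma)$ and $g\le1/(2\kappa)$, the second term of $W^\circ$ has trace at most $\mathrm{DIST}$. So does $F_0$, by (4) at $\gamma=0$. Therefore
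$$\operatorname{tr}M(T)\le\big(2+6(N+1)\big)\,\mathrm{DIST}\le(32+12\log_2\kappa)\,\mathrm{DIST}.\qquad∎$$

## B Results used in the reduction

**Fact B.1** (Berman and Karpinski, 1999). There is a rational $c_0>0$ such that, given a cubic graph $\mathcal G$ on $n$ vertices and an integer $h$, it is NP-hard to distinguish $\mathrm{MC}(\mathcal G)\ge h+c_0n$ from $\mathrm{MC}(\mathcal G)\le h$.

Let $\sigma_i\in GL_3(\mathbb Z)$ change the sign of coordinate $i$. For $i\ne j$, let $e_{ij}$ be the identity matrix with an additional $1$ in position $(i,j)$. The three matrices $\sigma_i$ and the six matrices $\sigma_ie_{ij}$ are involutions that generate $GL_3(\mathbb Z)$. Denote them by $g_1,\dots,g_9$.

**Fact B.2** (Kazhdan's property (T) for $GL_3(\mathbb Z)$; Bekka et al., 2008, Chapter 1). There is a constant $c_T$ such that, for every finite-dimensional orthogonal representation $\pi$ of $GL_3(\mathbb Z)$ and every vector $x$,
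$$\operatorname{dist}(x,\operatorname{Fix}\pi)^2\le c_T\sum_{a=1}^9\|\pi(g_a)x-x\|^2,$$
where $\operatorname{Fix}\pi$ is the subspace of invariant vectors.
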